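# Competitive Analysis of Selective Sampling on Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels a selective sampling algorithm needs on an individual sequence, with no assumption on instances or labels. The benchmark is the least number of labels with which an algorithm designed for the sequence can keep a prescribed worst-case mistake bound, maximized over the relabelings that lie within the learner's own mistake bound. Consider $N$ experts, a known horizon $T$, and the bound $\alpha L+B$, where $L$ is the loss of the best expert, $\alpha$ is fixed, and $B$ is at least of order $\log(NT)$. For every $d$ we give an algorithm that loses a factor $2^{O(d)}$ in mistakes and a factor $dN^{1/d}\,\mathrm{polylog}(NT)$ in labels. We also prove a lower bound of the same form. For $\alpha\ge8$, $T=N^2$ and $B\le N^{1/8}$, the best factor attainable in both quantities at once is $\exp(\Theta(\sqrt{\log N}))$. For linear-threshold functions with margin $\gamma$ we prescribe the Perceptron bound, with an additive term of order $\gamma^{-2}+\gamma^{-1}\log T$. In $\mathbb R^n$ the best factor is then $\gamma^{-\Theta(\sqrt n)}$ when $n$ is large, $\gamma\le n^{-9}$ and $T=\gamma^{-n}$. In any Hilbert space it is $T^{o(1)}$ for fixed $\gamma$. The linear-threshold algorithms take time exponential in $n$ or in $\gamma^{-2}$.

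## 1 Introduction

A selective sampling algorithm classifies a stream of instances and decides, as each one goes by, whether to pay for its label. Cesa-Bianchi, Gentile and Zaniboni [5] showed that the Perceptron keeps its worst-case mistake bound when labels are requested at random, with a probability that decreases with the margin. Their theorems hold for every sequence. However, the number of labels is expressed through the margins that the algorithm itself produces, so one cannot tell whether far fewer labels would have been enough.

Later work bounds the number of labels by restricting the data. The labels follow a stochastic model in [4, 9, 18], and the instances are i.i.d. in [11]. The forecaster of Castro, Hellström and van Erven [3] has a worst-case regret bound, but its label bound requires one expert to be better than the others in conditional expectation. Label-efficient prediction [13, 6] makes no stochastic assumption, and sets its query rate for the hardest sequence. Guarantees relative to the best algorithm for the problem at hand are known when the learner may choose which instances to query [12, 8]. The closest to ours is due to Price and Zhou [15]. Given the distribution of the instances, they come within a factor $O(\log N)$ of the optimal number of labels for $N$ hypotheses, while losing a constant factor in the error. Sabato and Hess [17] compare pools with i.i.d. streams in terms of the number of unlabelled instances.

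In this paper we give competitive guarantees in the protocol of [5], where the sequence is arbitrary and a skipped label is lost for good. A competitor may be designed for the very sequence on which its labels are counted, provided that it keeps a prescribed mistake bound on all sequences. A good approximation to this benchmark at the exact labeling is impossible (Remark 4). As in local minimax analysis, we therefore take the hardest labeling in a neighborhood of the true one. The radius is the learner's mistake bound.

Our algorithm predicts with Weighted Majority or with the Perceptron, and its novelty is the query rule. For each comparator, the rule records how long it has been contradicting the predictions without being checked. The longer this has lasted, the fewer comparators need to object in order to trigger a query. Theorems 1 and 2 give the resulting trade-off between mistakes and labels. Theorems 3 and 4 show that, for long horizons and in the parameter ranges stated there, this trade-off is optimal up to constants in the exponents and logarithmic factors. In particular, the combination obtained in [15], a constant loss in accuracy with a logarithmic loss in labels, is impossible for our benchmark.

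Several ingredients come from elsewhere. Comparing with algorithms that are correct everywhere but tuned to one input is the idea of instance optimality [10]. The thresholds $N^{1-j/d}$ are those of the progressive greedy algorithm for multi-pass set cover [7]. We have a single pass, and the role of the passes is played by blocks of trials that differ from one comparator to another. Lemma 1 is a certificate argument in the spirit of [1], and applying it to the learner's own predictions is akin to the use of the majority vote in [12].

## 2 Preliminaries, notation

A sequence $S=(x_1,y_1),(x_2,y_2),\dots$, with $y_t\in\{-1,+1\}$, is fixed in advance. Its length is at most a known $T\ge16$, and we write $\ell=\lceil\log_2T\rceil$. In trial $t$ a *sampler* sees $x_t$, predicts $\hat y_t\in\{-1,+1\}$, and decides whether to query $y_t$. Every trial with $\hat y_t\ne y_t$ counts as a mistake. Probabilities refer to the sampler's randomization. We consider two settings, each with two auxiliary integers $s$ and $m$. Throughout, $B$ is an integer with $B\ge m$.

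**Experts.** An instance lists the advice of $N$ experts, with values in $\{-1,0,+1\}$, where $0$ is an abstention. Let $L_h(S)$ be the number of trials in which the advice of expert $h$ differs from $y_t$, and let $L(S)=\min_hL_h(S)$. Given an integer $\alpha\ge3$, a sampler is *safe* if it makes at most $\alpha L(S)+B$ expected mistakes on every $S$. We set
$$s=\lceil\log_2N\rceil+4\ell,\qquad m=5s .$$
The *base learner* is Weighted Majority [14]. It predicts by weighted vote and, when updated on a mistake, halves the weight of each expert that erred or abstained. An update multiplies the total weight by at most $3/4$. Hence, if an expert incurs a loss in $z'$ out of $z$ updates,
$$z\log_2(4/3)\le z'+\log_2N. \tag{1}$$

**Linear-threshold functions.** Instances lie in the unit ball of $\mathbb R^n$ or of a Hilbert space. The hinge loss of $u$ is $D(u;S)=\sum_t\max\{0,1-y_tu^\top x_t\}$. We take $U=1/\gamma$ to be a positive integer and let $L(S)=\min_{\|u\|\le U}D(u;S)$. A sampler is *safe* if it makes at most $2D(u;S)+\|u\|^2+B$ expected mistakes, for every $S$ and every $u$. We set
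$$s=3U+4\ell,\qquad m=6Us .$$
The base learner is the Perceptron. After $z$ updates its weight vector has norm at most $\sqrt z$, so that
$$\sum_{\text{updates }t}y_tu^\top x_t\le\|u\|\sqrt z,\qquad\text{and hence}\qquad z\le2\sum_{\text{updates }t}\max\{0,1-y_tu^\top x_t\}+\|u\|^2. \tag{2}$$
Safety thus asks for the Perceptron bound, with slack $B$. For unit-norm instances, the same bound follows from [5, Theorem 1] with $b=1/2$.

**The benchmark.** Let $\mathrm{OPT}(S)$ be the infimum, over safe samplers, of the expected number of labels queried on $S$. Let $\mathrm{OPT}_r(S)$ be the maximum of $\mathrm{OPT}(S')$ over the sequences $S'$ obtained from $S$ by changing at most $r$ labels. A sampler is **$(\beta,\rho)$-competitive** if, for every $S$ and with $M=\beta\,(L(S)+B)$,
$$\mathbb E[\text{mistakes on }S]\le M,\qquad \mathbb E[\text{labels on }S]\le\rho\,\big(\mathrm{OPT}_M(S)+1\big).$$
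Increasing $\beta$ or $\rho$ preserves this property.

## 3 The algorithm and its analysis

The algorithm is described in Figure 1. An expert *deviates* in trial $t$ if its advice is not $\hat y_t$, and it *dissents* if its advice is $-\hat y_t$. The deviations of each expert are cut into consecutive blocks of sizes $b_1,b_2,\dots$. The *state* of an expert is a pair $(i,j)$, where $i$ is the index of its current block and $j$ is its *rank*.

---

**ALGORITHM** Selective sampling by audited blocks

**Parameter:** integer $d\ge1$. Set $\lambda=33\alpha$, $\ b_i=\lambda^iB$, $\ q_i=8m\ell/b_{i-1}$, $\ \theta_j=N^{1-j/d}$.

**Initialization:** epoch $k=0$; every expert is in state $(1,1)$.

**For** $t=1,2,\dots$ **do**:

1. Get $x_t$ and output the prediction $\hat y_t$ of the base learner.
2. Call a state $(i,j)$ *heavy* if at least $\theta_j$ experts in that state dissent. Let $p_t$ be the largest $q_i$ over heavy states $(i,j)$, or $0$ if there is none.
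3. Query $y_t$ with probability $\min\{p_t,2^{-k}\}$. If a mistake is observed, update the base learner. After the $m$-th update of the epoch, restart the base learner and increase $k$ by one.
4. For each deviating expert, with state $(i,j)$:
   - (a) Add $t$ to its current block. Call $t$ *covered* for this expert if the expert abstained or its state was heavy.
   - (b) If the block now has $b_i$ trials, close it. The block is *audited* if at least $b_{i-1}$ of its trials are covered. Move the expert to $(i+1,1)$ if the block is audited, and to $(i+1,j+1)$ otherwise.

---

Figure 1: The competitive selective sampling algorithm.

Since $\theta_d=1$, every deviation of an expert of rank $d$ is covered. Thus a block closed at rank $d$ is audited, and ranks never exceed $d$. Block indices never exceed $\ell$. A trial takes $O(N)$ operations, and the algorithm needs neither $L(S)$ nor $\mathrm{OPT}$.

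**Theorem 1** *In the experts setting, for every $d\ge1$, the algorithm in Figure 1 is $(\beta,\rho)$-competitive with*
$$\beta=2000\,(33\alpha)^{d+1},\qquad \rho=O\big(\alpha\,d\,N^{1/d}\log(NT)\log^2T\big).$$

We arrange the proof so that it also applies to linear-threshold functions. The advice in trial $t$ may be any function of $x_1,\dots,x_t$. Besides $B\ge m\ge s\ge4\ell$, we use only two properties.

**(A)** Every safe sampler makes at most $\alpha(L_h(S)+B)$ expected mistakes, for every $S$ and every expert $h$.

**(B)** For the given $S$ there are an expert $h^*$ and a fixed set $\mathcal E$ of trials, such that $h^*$ is correct outside $\mathcal E$ and any $m$ updates of a freshly started base learner include at least $s$ trials of $\mathcal E$.

The first lemma is our only means of bounding $\mathrm{OPT}$ from below.

**Lemma 1** *Assume (A). Let $S'$ be a sequence, $b\ge B$, and $H$ a set of experts. Suppose that each $h\in H$ has a set $F_h$ of at least $32\alpha b$ trials in which its advice is the opposite of the label. Suppose also that, up to trial $\max F_h$, it incurs at most $3b$ losses outside $F_h$. If no trial belongs to more than $\theta$ of the sets $F_h$, then*
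$$|H|\le2\theta\,\big(\mathrm{OPT}(S')+2\big).$$

*Proof.* Let $S^h$ be $S'$ truncated after trial $\max F_h$, with the labels in $F_h$ flipped. Then $L_h(S^h)\le3b$, so a safe sampler makes at most $4\alpha b$ expected mistakes on $S^h$. Run such a sampler on $S'$ and on every $S^h$ with the same random seed. Call $h$ *good* if the run on $S^h$ makes at most $8\alpha b$ mistakes. By Markov's inequality, the expected number of good experts is at least $|H|/2$.

Fix the seed, and let $Q$ be the set of trials queried on $S'$. At most $\theta|Q|$ of the sets $F_h$ meet $Q$. Let $H'$ consist of the good experts whose sets do not. For $h\in H'$, the predictions on $S^h$ are the same as on $S'$.

If $H'$ is nonempty, take $h_0\in H'$ with the smallest $\max F_{h_0}$, and let $h\in H'$. On $F_{h_0}\setminus F_h$ the sequences $S^{h_0}$ and $S^h$ have opposite labels, so each of these trials is a mistake in one of the two runs. Therefore $|F_{h_0}\setminus F_h|\le16\alpha b\le|F_{h_0}|/2$. This gives
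$$|H'|\,|F_{h_0}|/2\le\sum_{h\in H'}|F_h\cap F_{h_0}|\le\theta\,|F_{h_0}|,$$
that is, $|H'|\le2\theta$. Taking expectations yields $|H|/2\le\theta\,(\mathbb E|Q|+2)$. $\square$

**Lemma 2** *Assume (A), and let $\hat S$ be $S$ with each $y_t$ replaced by $\hat y_t$. In every run of the algorithm,*
$$\sum_tp_t\le16\,\lambda\,m\,d\,\ell^2N^{1/d}\big(\mathrm{OPT}(\hat S)+2\big).$$

*Proof.* We claim that at most $2\theta_{j-1}(\mathrm{OPT}(\hat S)+2)$ experts ever enter state $(i,j)$. For $j=1$ this holds because $\theta_0=N$.

For $j\ge2$, each such expert $h$ closed an unaudited block in state $(i-1,j-1)$. Let $F_h$ be the uncovered trials of that block, and let $b=b_{i-2}$. The expert dissents throughout $F_h$, and $|F_h|>b_{i-1}-b\ge32\alpha b$. Its losses on $\hat S$ are its deviations. Up to trial $\max F_h$, at most $(b_1+\dots+b_{i-2})+b\le3b$ of them lie outside $F_h$. In a trial of $F_h$ the state $(i-1,j-1)$ is not heavy, so that trial belongs to fewer than $\theta_{j-1}$ of the sets. Lemma 1 proves the claim.

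An expert dissents at most $b_i$ times while in state $(i,j)$, and a trial in which this state is heavy uses at least $\theta_j$ such dissents. Since $\theta_{j-1}/\theta_j=N^{1/d}$, the state is heavy in at most $2N^{1/d}(\mathrm{OPT}(\hat S)+2)\,b_i$ trials. Multiply by $q_i$, use $q_ib_i=8m\ell\lambda$, and sum over the at most $d\ell$ states. $\square$

**Lemma 3** *Assume (B). With probability at least $1-1/T$, the algorithm makes at most*
$$400\,\lambda^{d+1}\big(m|\mathcal E|/s+B\big)$$
*mistakes and at most $m\big(1+\log_2(1+12|\mathcal E|/s)\big)$ updates.*

*Proof.* We use the following form of the Chernoff bound. Suppose that trials are selected on the basis of the past, and that each selected trial is queried with conditional probability at least $p$. If $\nu p\ge4z$, the probability that $\nu$ trials are selected and at most $z$ of these first $\nu$ are queried is at most $e^{-z}$. Note that $p_t$, the epoch, and the event $\hat y_t\ne y_t$ are determined before the coin of trial $t$ is tossed.

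Let $k^*$ be the least $k\ge0$ with $2^k\ge6|\mathcal E|/s$. Then $2^{k^*}\le1+12|\mathcal E|/s$ and $k^*+1\le\ell$. By (B), epoch $k^*$ can end only if $s$ trials of $\mathcal E$ are queried in it. This has probability at most $\binom{|\mathcal E|}{s}2^{-k^*s}\le2^{-s}$. Otherwise the number of updates is at most $m(k^*+1)\le m\ell$, which gives the second claim.

Say that a mistake in epoch $k$ has *type I* if $p_t\ge2^{-k}$, and *type II* otherwise. Every queried mistake causes an update.

A type I mistake in epoch $k$ is queried with probability $2^{-k}$, and the epoch has at most $m$ updates. So, except with probability $e^{-m}$, the epoch has fewer than $4m2^k$ such mistakes. Summing over $k\le k^*$ bounds the type I mistakes by $8m+96m|\mathcal E|/s$.

For each $i\le\ell$, a type II mistake with $p_t\ge q_i$ is queried with probability at least $q_i$, and $q_ib_{i-1}/2=4m\ell$. So the probability of having at least $b_{i-1}/2$ such mistakes and at most $m\ell$ updates is at most $e^{-m\ell}$.

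The exceptional events have total probability at most $(2\ell+1)2^{-s}\le1/T$. Assume that none occurs, and suppose that block $i$ of $h^*$ is audited. Each covered trial of this block outside $\mathcal E$ is a mistake with $p_t\ge q_i$. Hence
$$b_{i-1}\le|\mathcal E|+8m+96m|\mathcal E|/s+b_{i-1}/2,$$
which implies $b_{i-1}\le Y$, where $Y=200(m|\mathcal E|/s+B)$.

Let $I$ be the index of the last audited block of $h^*$, with $I=0$ if there is none. In both cases $b_I\le\lambda Y$. Block $I+d$ is never closed, since it would have rank $d$ and be audited. So $h^*$ deviates at most $b_1+\dots+b_{I+d}\le\frac{33}{32}\lambda^{d+1}Y$ times. Every mistake is a deviation of $h^*$ or lies in $\mathcal E$, and $|\mathcal E|\le Y$. The number of mistakes is thus at most $2\lambda^{d+1}Y$. $\square$

*Proof of Theorem 1.* Property (A) holds by definition. For (B), let $h^*$ be a best expert and $\mathcal E$ the set of trials in which it incurs a loss. Since $5\log_2(4/3)>2$, inequality (1) with $z=5s$ gives $z'\ge2s-\log_2N\ge s$.

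By Lemma 3, with probability at least $1-1/T$ there are at most $400\lambda^{d+1}(5L(S)+B)\le M-1$ mistakes. On this event $\hat S$ differs from $S$ in at most $M$ labels, so $\mathrm{OPT}(\hat S)\le\mathrm{OPT}_M(S)$. The complementary event adds at most $1$ to the expected number of mistakes. It also adds at most $1$ to $\mathbb E\sum_t\min\{p_t,1\}$, which bounds the expected number of labels. Lemma 2 now gives the theorem with
$$\rho=33\,\lambda\,m\,d\,\ell^2N^{1/d}. \tag{3}$$
$\square$

We turn to linear-threshold functions. The predictions now come from the Perceptron, and experts are used only in the query rule.

**Theorem 2** *In the linear-threshold setting, let $N=(17U)^n$ in $\mathbb R^n$ and $N=(2T+1)^{64U^2}$ in an arbitrary Hilbert space. For every $d\ge1$, the algorithm in Figure 1, run with the Perceptron, $\alpha=10U$ and the experts defined below, is $(\beta,\rho)$-competitive with*
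$$\beta=15\,(330U)^{d+2},\qquad\rho=O\big(U^3d\,N^{1/d}\log^3T\big).$$

*Proof.* We first construct at most $N$ rules, each computing a score $g_t$ from $x_1,\dots,x_t$. We require that, on any instance sequence, every $u$ with $\|u\|\le U$ be *tracked* by some rule, in the sense that $|g_t-u^\top x_t|\le1/8$ for all $t$.

In $\mathbb R^n$ we take $g_t=v^\top x_t$, with $v$ in a $1/8$-net of the ball of radius $U$. In a Hilbert space we follow the idea of [2, 16]. A rule is a list of at most $64U^2$ pairs $(\tau,\epsilon)\in\{1,\dots,T\}\times\{-1,+1\}$. Its score is $g_t=w_t^\top x_t$, where $w_t$ is the sum of $\epsilon x_\tau/8$ over the listed pairs with $\tau\le t$. To track $u$, start from $w=0$. In trial $t$, as long as $|(u-w)^\top x_t|>1/8$, add $\epsilon x_t/8$ to $w$, where $\epsilon$ is the sign of $(u-w)^\top x_t$. Each addition decreases $\|u-w\|^2$ by at least $1/64$, so $64U^2$ additions suffice.

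Each rule defines an expert, and we duplicate experts if necessary to have exactly $N$. The expert advises $\mathrm{SGN}(g_t)$ if $|g_t|\ge3/8$ and the rule tracks some vector of norm at most $U$ on $x_1,\dots,x_t$. Otherwise it abstains.

To check (A), fix $h$ and $S$. Let $u'$, with $\|u'\|\le U$, be tracked by $h$ on the longest possible prefix. Whenever $h$ is correct, $y_tu'^\top x_t\ge1/4$. Hence $D(4u';S)\le(1+4U)L_h(S)$, and a safe sampler makes at most
$$(2+8U)L_h(S)+16U^2+B\le10U\,(L_h(S)+B)$$
expected mistakes.

To check (B), let $u$ attain $L(S)$, let $h^*$ track $u$, and let $\mathcal E=\{t:y_tu^\top x_t<1/2\}$. Then $h^*$ is correct outside $\mathcal E$, and $|\mathcal E|\le2L(S)$. If $z'$ out of $m$ updates lie in $\mathcal E$, then (2) and $m\ge16U^2$ give
$$(m-z')/2-Uz'\le U\sqrt m\le m/4 .$$
Thus $z'\ge m/(6U)=s$.

The mistake bound of Lemma 3 is now at most $400\lambda^{d+1}(12U\,L(S)+B)\le M-1$. We conclude as in Theorem 1, with $\rho$ given by (3). $\square$

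**Remark 1** In a Hilbert space, fix $U$ and $\delta>0$. The choice $d=\lceil64U^2/\delta\rceil$ makes $\beta$ independent of $T$ and gives $\rho=O(T^\delta\log^3T)$. The choice $d=\lceil\sqrt{\log T}\rceil$ makes both factors $\exp(O(\sqrt{\log T}))=T^{o(1)}$. All computations depend on the instances through inner products only.

The $T^{o(1)}$ bound also holds under the zero-one loss for any class of finite Littlestone dimension $z$, with safety defined as for experts. By [2], there are at most $(T+1)^z$ label-independent experts such that, on any instance sequence, each hypothesis coincides with one of them. Let an expert abstain once its advice matches no hypothesis. Then (A) holds, and the proof of Theorem 1 applies.

**Remark 2** The second open question in [5] asks for a bound on the number of updates of the algorithms studied there. For the algorithm of Theorem 2, Lemma 3 provides such a bound. With probability at least $1-1/T$ it makes $O\big(U(U+\log T)\log(2+L(S))\big)$ updates. Its Perceptron never holds more than $m$ support vectors, although the query rule needs much more memory.

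**Remark 3** The factor $N^{1/d}$ is not paid on every sequence. Suppose that the instances take $z$ distinct values in $\mathbb R^n$, with arbitrary labels. An expert that dissents in trial $t$ has dissented in all earlier trials with the same pair $(x_t,\hat y_t)$. So a state with block index $i$ can be heavy only during the first $2b_i$ occurrences of each pair, and $\sum_tp_t\le32z\lambda m\ell^2$. This is polylogarithmic in $T$. By comparison, the first-order rule of [5] with a fixed parameter $b$ queries at least $Tb/(b+1)$ labels in expectation on a single example repeated $T$ times.

## 4 Lower bounds

We now show that the exponential growth of $\beta$ with $d$ cannot be avoided.

**Theorem 3** *In the experts setting, let $\alpha\ge8$, $g=\lfloor\alpha/4\rfloor$ and $T\ge N^2$. Let $d\ge1$ be an integer with $B^2g^{2d}\le\sqrt N$. Every $(\beta,\rho)$-competitive sampler satisfies*
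$$\beta\ge\frac{g^{d-1}}8\qquad\text{or}\qquad\rho\ge\frac{\lfloor N^{1/(2d+2)}\rfloor}{16\,d\ln N}.$$

**Theorem 4** *In the linear-threshold setting in $\mathbb R^n$, let $n\ge1000$, $U\ge n^9$, $T\ge U^n$ and $A=\lfloor U^{1/9}\rfloor$. Let $d\ge1$ be an integer with $B^2A^{2d}\le A^{n/10}$. Every $(\beta,\rho)$-competitive sampler satisfies*
$$\beta\ge\frac{A^{d-1}}8\qquad\text{or}\qquad\rho\ge\frac{A^{\lfloor n/(8d)\rfloor}}{4\,d\,n\ln A}.$$

Both proofs use one construction, with integer parameters $G,g\ge2$ and $K\ge1$. Take $G$ complete $K$-ary trees of depth $d$, and identify every node other than a root with an instance. Let $\sigma$ select one root-to-leaf path in each tree, called its *spine*. Put $a_j=g^{j-1}\lceil B/4\rceil$.

The sequence $S_\sigma$ starts with a preamble, possibly empty, that does not depend on $\sigma$. It then visits the trees in order. Within a tree, for $j=1,\dots,d$, it presents in a fixed order the $K$ children of the spine node of depth $j-1$, each $a_j$ times and with label $-1$. A tree occupies
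$$W=K(a_1+\dots+a_d)\le KBg^{d-1}$$
trials. We will choose the instances so that the following holds.

**(C)** $L(S_\sigma)=0$, and $L$ remains $0$ if all trials on the spine of any one tree are relabeled $+1$.

**Lemma 4** *Assume (C). If a sampler makes at most $M<a_d/2$ expected mistakes on every sequence with $L=0$, then for some $\sigma$ it queries more than $GK/4$ labels in expectation on $S_\sigma$.*

*Proof.* Suppose not. Draw $\sigma$ and one of the trees uniformly and independently. The spine node of depth $j$ is uniform among the $K$ nodes presented at that depth. It is independent of everything the sampler sees or does on $S_\sigma$ until that depth is finished. So, on the spine of the chosen tree, the expected number of queries is at most $1/4$, and the expected number of predictions $+1$ is at most $M/(GK)\le M/2$.

Relabel that spine $+1$ and use the same seed. With probability at least $3/4$ the spine is not queried, and then the predictions do not change. The expected number of mistakes is therefore at least $3a_d/4-M/2>M$, although $L=0$ by (C). $\square$

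A competitor $\mathcal A_\sigma$ that knows $\sigma$ can do much better. It has two modes.

- In *full mode* it predicts with the base learner, queries every label, and updates on mistakes. A single copy of the base learner serves all full-mode trials.
- In *lazy mode* it predicts $-1$. It queries a trial on the spine node of depth $j$ with probability $\min\{1,\kappa/a_j\}$, where $\kappa=2\ln W$, and it does not query the other nodes.

Each tree starts in lazy mode, and an observed label $+1$ puts the rest of that tree in full mode. If the instances depart from those of $S_\sigma$, or continue past its end, the sampler enters full mode for good. The next lemma and its proof are unaffected by further rules that enter full mode for good.

**Lemma 5** *Let $f(x,y)\ge0$ be the loss of a comparator, and call a node $v$ active if $f(v,+1)<1$. Suppose that all active nodes lie on one root-to-leaf path, and that $f(v',-1)\ge\mu>0$ whenever $v'$ is the parent of an active node of depth at least $2$. Then, on every sequence,*
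$$\mathbb E[\text{lazy mistakes of }\mathcal A_\sigma]\le\max\{1,4g/\mu\}\ \mathbb E\Big[\sum_{t\text{ lazy}}f(x_t,y_t)\Big]+a_1+1 .$$

*Proof.* A lazy mistake has label $+1$. At an inactive node it is paid for by the loss in the same trial.

Consider the tree that contains the active nodes. Let $J$ be the first depth whose spine node receives more than $a_J/2$ labels $+1$, with $J=d$ if there is none. Lazy mode reaches a depth beyond $J$ with probability at most $e^{-\kappa/2}=1/W$. Those depths thus contribute at most $1$ in expectation.

Let $j$ be the largest depth, among those up to $J$, with a lazy trial on an active node. If there is none, we are done. The mistakes still to be counted number at most $a_1+\dots+a_j$, which is $a_1$ if $j=1$ and at most $2ga_{j-1}$ otherwise. In the latter case the parent of the active node is the spine node of depth $j-1<J$. Its $a_{j-1}$ trials were all lazy, and at least half of them have label $-1$. These trials have not been charged yet, and their loss is at least $\mu a_{j-1}/2$. $\square$

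*Proof of Theorem 3.* Suppose that $\beta<g^{d-1}/8$. Set
$$K=\lfloor N^{1/(2d+2)}\rfloor,\qquad r=Bg^d,\qquad G=rW,$$
and use no preamble. Give each leaf an expert that advises $+1$ on the path to that leaf and $-1$ elsewhere. This takes $GK^d\le B^2g^{2d-1}K^{d+1}\le N/2$ experts, and the remaining ones always advise $-1$. Then (C) holds, and the length is $GW\le N^2$.

We check that $\mathcal A_\sigma$ is safe. Lemma 5 applies to every expert $h$ with $\mu=1$, and (1) bounds the full-mode mistakes. The expected total is at most
$$4gL_h(S)+3\log_2N+a_1+1\le\alpha L_h(S)+B .$$

If at most $r$ labels of $S_\sigma$ are changed, at most $r$ trees enter full mode. Hence
$$\mathrm{OPT}_r(S_\sigma)+1\le Gd\kappa+rW+1\le4Gd\ln N .$$
Now $M=\beta B$ satisfies $M\le r$ and $M<a_d/2$. Lemma 4 gives $\rho\cdot4Gd\ln N>GK/4$. $\square$

In the linear case the competitor must be safe against all vectors, most of which do not behave like paths in a tree. The preamble makes those vectors incur a large loss.

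*Proof of Theorem 4.* Suppose that $\beta<A^{d-1}/8$. Note that $n\le A$, $U\le A^{10}$ and $d\le n/20$. Set
$$g=A,\quad p=\lfloor n/(8d)\rfloor,\quad K=A^p,\quad r=BA^d,\quad R=6rU^2W,\quad G=2RA^3 .$$
Since $rW\le A^{n/10+n/8}$ and $n\ge1000$, we have $G<A^{24+9n/40}\le A^{\lfloor n/4\rfloor}$.

*The instances.* Name the trees by distinct words of length $\lfloor n/4\rfloor$ over $\{1,\dots,A\}$. At least one such word is left unused. Name each node by appending $p$ letters to the name of its parent. Leaves then have names of length $\nu\le3n/8$.

We use $2\nu+1\le n$ coordinates, denoted $u_0$ and $u_i,u_i'$ for $1\le i\le\nu$. Let $P=13A^2$. For a letter $c$ and a node $v$ of depth $j$, define the linear forms
$$\phi_{i,c}(u)=u_i'-2cu_i+c^2u_0,\qquad \psi_v(u)=5A(d+1-j)\,u_0-P\sum_{i\le|v|}\phi_{i,v_i}(u).$$
Define also the *frame* forms, of which there are at most $A^3$:
$$u_0,\qquad P\phi_{i,c}+u_0,\qquad P\phi_{i,c}+P\phi_{i,c'}-(P-1)u_0\quad(c\ne c').$$
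Since $\|\phi_{i,c}\|\le2A^2$, all these forms have norm at most $A^6$. The instance of node $v$ is $\psi_v/A^6$, and the frame instances are the frame forms divided by $A^6$. The preamble presents each frame instance $2R$ times with label $+1$. The total length is at most $G+GW\le G^2\le T$.

For a word $w$ of length $\nu$, consider the vector with $u_0=1$, $u_i=w_i$ and $u_i'=w_i^2$. Its norm is at most $A^3$, and $\phi_{i,c}$ takes the value $(w_i-c)^2$ on it. So every frame form is at least $1$. Moreover, $\psi_v\ge1$ if $v$ is a prefix of $w$, and $\psi_v\le5Ad-P\le-1$ otherwise. Let $u^w$ be $A^6$ times this vector, so that $\|u^w\|\le U$. Taking $w$ to begin with the unused name, or to be the leaf of a spine, proves (C).

*The competitor.* We add two rules to $\mathcal A_\sigma$. First, it treats the preamble in full mode, and stays in full mode for good if the preamble has more than $r$ labels $-1$. Second, in each lazy trial it makes an independent *alarm* query with probability $1/R$. If an alarm query returns $+1$, it enters full mode for good. The second rule bounds the expected number of lazy mistakes by $R$ on every sequence.

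*Safety.* Fix $S$ and $u$. By (2), the full-mode mistakes number at most $\|u\|^2$ plus twice the hinge loss of $u$ on those mistakes. It remains to pay for the lazy mistakes with the loss of other trials.

Suppose first that $u^\top x>1/2$ for all frame instances $x$. Then $u_0>A^6/2$, and all frame forms are positive at $u$. For the hinge loss, a node $v$ is active exactly when $\psi_v(u)>0$. If neither of two nodes $v,v'$ is a prefix of the other, they differ in some position, and the frame inequalities give
$$\psi_v(u)+\psi_{v'}(u)<\big(10Ad-(P-1)+2\nu\big)u_0<0 .$$
So the active nodes lie on one path. If $v'$ is the parent of a node $v$ of depth at least $2$, then
$$\psi_{v'}(u)-\psi_v(u)>(5A-p)\,u_0>2A\cdot A^6 .$$
Lemma 5 therefore applies with $\mu=2g$. The expected number of lazy mistakes is at most twice the expected hinge loss on lazy trials, plus $a_1+1\le B$.

Suppose now that $u^\top x\le1/2$ for some frame instance $x$. Lazy trials can occur only if the preamble is complete and has at most $r$ labels $-1$. In that case (2), applied to any $u^w$, shows that the Perceptron makes at most $2r(1+U)+U^2$ mistakes in the preamble. So at least
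$$2R-r-2r(1+U)-U^2\ge R$$
presentations of $x$ have label $+1$ and are predicted correctly. On these trials $u$ has hinge loss at least $R/2$, and twice this amount pays for the expected number of lazy mistakes. Hence $\mathcal A_\sigma$ is safe.

*Labels.* Change at most $r$ labels of $S_\sigma$. The preamble costs at most $G$ labels, and the spine queries cost at most $Gd\kappa$ in expectation. Trees that enter full mode individually cost at most $rW\le G$. The alarm queries cost at most $GW/R\le G$ in expectation. An alarm returns $+1$ with probability at most $r/R$, which contributes at most $GWr/R\le G$. Therefore
$$\mathrm{OPT}_r(S_\sigma)+1\le G(d\kappa+5)\le G\,d\,n\ln A .$$
As before, $M=\beta B$ satisfies $M\le r$ and $M<a_d/2$, and Lemma 4 gives $\rho>K/(4dn\ln A)$. $\square$

**Corollary 1** *Let $C^*$ be the infimum of the numbers $C$ for which a $(C,C)$-competitive sampler exists.*

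*(i) In the experts setting, with $\alpha\ge8$ fixed, $T=N^2$ and $m\le B\le N^{1/8}$, we have $C^*=\exp(\Theta(\sqrt{\log N}))$ as $N\to\infty$.*

*(ii) In the linear-threshold setting in $\mathbb R^n$, with $n$ sufficiently large, $U\ge n^9$, $T=U^n$ and $m\le B\le U^3$, we have $C^*=U^{\Theta(\sqrt n)}$.*

*Proof.* Take $d=\lceil\sqrt{\log N}\rceil$ in Theorems 1 and 3, and $d=\lceil\sqrt n\rceil$ in Theorems 2 and 4. $\square$

Other values of $d$ describe the ends of the trade-off. In case (i), a constant $\beta$ forces $\rho=N^{\Omega(1)}$. A polylogarithmic $\rho$ forces $\beta=N^{\Omega(1/\log\log N)}$, and Theorem 1 attains a polylogarithmic $\rho$ with $\beta=N^{O(1/\log\log N)}$.

**Remark 4** The neighborhood cannot be dropped from the benchmark. If $\mathrm{OPT}_M$ is replaced by $\mathrm{OPT}$ in the experts setting, then $\beta\rho=\Omega(N/B)$, provided that $\beta\ge1$, $N>20$ and $T\ge Na$, where $a=\lceil3\beta B\rceil$.

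To see this, cycle $a$ times through $K=N-1$ instances. For $0\le i\le K$, let expert $i$ advise $+1$ on instance $i$ and $-1$ elsewhere, so that expert $0$ always advises $-1$. Let $S_i$ be labeled by expert $i$.

For $i\ge1$ we have $\mathrm{OPT}(S_i)\le a$. Indeed, follow expert $i$, query only instance $i$, and switch to Weighted Majority with all labels at the first unexpected instance or observed label. Before the switch, all but one occurrence of an instance $h\ne i$ can be charged to a verified error of expert $h$ on instance $i$. The mistakes before the switch thus exceed the loss of any expert by at most $2$, so this sampler is safe.

Now suppose that a sampler makes at most $\beta B$ expected mistakes on each $S_i$, and at most $K/20$ expected queries when $i\ge1$. Draw $i\ge1$ uniformly and use a common seed. With probability at least $1/2$, the run on $S_i$ makes fewer than $K/5$ queries and the first $\lceil K/5\rceil$ queries on $S_0$ avoid instance $i$. The two runs then coincide. So the expected number of mistakes on $S_i$ is at least $a/2-\beta B/K>\beta B$, a contradiction. Hence $\rho(a+1)>K/20$.

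## 5 Conclusions and open problems

We have compared the number of labels used by a selective sampler, on an arbitrary sequence, with the number that safe algorithms need on nearby labelings of the same instances. In the ranges covered by Corollary 1, the best simultaneous loss in mistakes and labels is $\exp(\Theta(\sqrt{\log N}))$ for experts and $\gamma^{-\Theta(\sqrt n)}$ for linear-threshold functions. The upper and lower bounds reflect the same mechanism. Once a sampler has verified some errors of a comparator, it may ignore that comparator for a proportionally longer time. A competitor that knows the sequence knows which comparators are worth verifying early, and this advantage compounds from one block to the next.

Three questions remain open.

1. Our query rule enumerates a cover of the comparison class. Which pairs $(\beta,\rho)$ can be attained for linear-threshold functions in polynomial time?
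2. For a fixed margin in a Hilbert space, can a constant $\beta$ be combined with a $\rho$ polylogarithmic in $T$? Theorem 4 does not exclude this, because its bound does not grow with $T$.
3. Theorem 3 needs $\alpha\ge8$. Does the same trade-off hold against competitors that must satisfy a regret bound?
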